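\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}
\usepackage{algorithm,algorithmic}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\pred}{\texttt{pred}}
\newcommand{\vect}[1]{\bm{#1}}

\title{Online Packing with Predictions:\\ A Corrected Guarantee with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thang and D\"urr stated a consistency and robustness guarantee for online fractional packing with a locally smooth objective. Their bound is governed by the term $2\ln(1+d\rho/\eta)$, where $d$ is the row sparsity, $\rho$ the divergence and $\eta$ the confidence parameter. The theorem cannot be proved as stated, because it fails for a linear objective on two elements. We show that, under exactly its hypotheses, the best possible term is $(d-1)/\eta$ for $d\ge2$. The algorithm is a closed formula, and its analysis is a counting argument and one use of the mean value theorem. This proves the original statement for every triple $(d,\rho,\eta)$ for which it is true. We also give a short proof of a logarithmic bound under modified hypotheses.
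\end{abstract}

\section{Introduction}

An online algorithm for a packing problem has to commit capacity before it knows whether better uses for that capacity will appear. A predicted solution can guide these commitments, but it may be wrong. Following \cite{LV18,KPS18}, one therefore asks for two guarantees at once: the algorithm should earn almost as much as the prediction, and it should earn a fixed share of the optimum whatever the prediction says.

Bamas, Maggiori and Svensson \cite{BMS20} obtained such guarantees for covering problems by the primal-dual method. Thang and D\"urr \cite{TD21} proposed a counterpart for packing with non-linear objectives, based on a configuration linear program and a continuous update of its dual. Their main theorem turns out to be false in general. In this paper we determine the parameters for which it holds, and we prove the sharp version by an elementary argument.

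\subsection{Problem and Model}

\paragraph{Packing problem.}
We use the model of \cite{TD21}. There are elements $1,\dots,n$ and resources $1,\dots,m$. Element $e$ requires an amount $b_{i,e}\ge0$ of resource $i$, and it \emph{uses} $i$ if $b_{i,e}>0$. A vector $\vect x\in[0,1]^n$ is \emph{feasible} if $\sum_e b_{i,e}x_e\le1$ for all $i$. The \emph{row sparsity} $d$ is the largest number of elements using one resource. The \emph{divergence} $\rho$ is the largest ratio $b_{i,e}/b_{i,e'}$ of two positive entries in one row.

\paragraph{Objective function.}
Let $f$ be a non-negative, non-decreasing function on sets of elements. We maximize its multilinear extension $F(\vect x)=\mathbb E_{S\sim\vect x}[f(S)]$, where $S\sim\vect x$ contains each $e$ independently with probability $x_e$. The function $F$ is non-negative and non-decreasing as well. We write $\nabla_eF$ for $\partial F/\partial x_e$.

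\paragraph{Online problem with predictions.}
Elements arrive in the order $1,2,\dots$. Element $e$ reveals its requirements and a bit $x^\pred_e$, and the algorithm then fixes $x_e$ for good, keeping $\vect x$ feasible. On an instance $I$, let $\mathcal A(I)$ be the value of the algorithm (in expectation, if it is randomized) and $\mathcal O(I)$ the maximum of $F$ over feasible vectors. Let $\mathcal P(I)$ be $F(\vect x^\pred)$ if $\vect x^\pred$ is feasible, and $0$ otherwise. The algorithm is \emph{$C$-consistent} and \emph{$R$-robust} if $\mathcal A(I)\ge C\,\mathcal P(I)$ and $\mathcal A(I)\ge R\,\mathcal O(I)$ for all $I$. It receives a confidence parameter $\eta\in(0,1]$ and, like the algorithm of \cite{TD21}, it may depend on the sparsity and divergence parameters.

\subsection{Approach and Contribution}

The guarantees are expressed through the following notion.

\begin{definition}[\cite{Tha20,TD21}]
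For $\lambda>0$ and $\mu\ge0$, the function $F$ is \emph{$(\lambda,\mu)$-locally-smooth} if
\begin{equation}\label{eq:smooth}
\sum_{e\in S}\nabla_eF(\vect z)\ \ge\ \lambda f(S)-\mu F(\vect z)
\qquad\text{for all sets $S$ and all }\vect z\in[0,1]^n.
\end{equation}
\end{definition}

Let $r(\eta)$ be the infimum of $F\bigl(\frac{\vect z}{1+\eta}\bigr)/F(\vect z)$ over all $\vect z\in[0,1]^n$ with $F(\vect z)>0$. We say that an algorithm \emph{achieves $K$} if it is
\[
r(\eta)\text{-consistent}\qquad\text{and}\qquad r(\eta)\cdot\frac{\lambda}{K+\mu}\text{-robust}.
\]
Theorem~1 of \cite{TD21} asserts that $K_0=2\ln(1+d\rho/\eta)$ can be achieved whenever $F$ is $(\lambda,\mu)$-locally-smooth.

\paragraph{A counterexample.}
Take $F(\vect x)=x_1+100x_2$, the constraint $x_1+x_2\le1$, the prediction $(1,0)$ and $\eta=1/10$. Then $d=2$, $\rho=1$, $r(\eta)=10/11$, and $F$ is $(1,1)$-locally-smooth. When $x_1$ is chosen, it is still possible that element $2$ will require $10^4$ units of a second resource, and so contribute at most $0.01$. Consistency therefore forces $x_1\ge10/11-0.01$. If element $2$ then arrives without this requirement, the algorithm earns at most $100-99x_1<11$. The asserted robustness would give at least $\frac{10}{11}\cdot\frac{100}{2\ln21+1}>12.8$.

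\medskip
Our main result keeps the hypotheses and the form of the guarantee, and identifies the right value of $K$.

\begin{restatable}{theorem}{Main}\label{thm:main}
Let $0<\eta\le1$ and $K\ge1$, and consider instances of row sparsity $d$ and divergence $\rho$.
\begin{itemize}
\item[(a)] If $K\ge(d-1)/\eta$, then a deterministic online algorithm achieves $K$ for every non-decreasing $f$ whose extension $F$ is $(\lambda,\mu)$-locally-smooth.
\item[(b)] If $\lambda=1$, $\mu\ge0$ and $K+\mu<(d-1)/\eta$, then there is a linear, hence $(1,\mu)$-locally-smooth, objective for which no online algorithm achieves $K$. This holds even for randomized algorithms that know the objective in advance.
\end{itemize}
\end{restatable}

Since $K_0\ge2\ln2>1$, we may take $K=K_0$, with $\mu=0$ in part (b). Thus, for given $(d,\rho,\eta)$, the assertion of \cite{TD21} holds for all locally smooth objectives \emph{if and only if}
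\[
(d-1)/\eta\ \le\ 2\ln(1+d\rho/\eta).
\]

The idea of part (a) is to compare the algorithm with the vector $\vect u$ that gives every element as much as it could receive if it were alone. This vector dominates every feasible solution and is known online. The fraction $\vect u/K$ fits beside the prediction, and local smoothness bounds the loss from scaling. No linear program, dual variable or evaluation of $F$ is needed.

A logarithmic guarantee requires other hypotheses. Write $\vect y^{<e}$ for the vector obtained from $\vect y$ by setting coordinates $e,\dots,n$ to zero.

\begin{restatable}{theorem}{Logarithmic}\label{thm:log}
Let $0<\eta\le1$, $k\ge2$ and $\sigma\ge1$ be given. Assume the following for all $\vect y\in[0,1]^n$.
\begin{itemize}
\item[(i)] Every element uses at most $k$ resources.
\item[(ii)] Every element $e$ arrives with a number $v_e\ge0$, positive if $e$ uses a resource. These numbers satisfy $\sum_ev_ey_e\le F(\vect y)$, and $\nabla_eF(\vect y)/b_{i,e}\le\sigma v_{e'}/b_{i,e'}$ whenever $e$ and $e'$, possibly equal, use resource $i$.
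\item[(iii)] $\sum_{e\in S}\nabla_eF(\vect y^{<e})\ge\lambda f(S)-\mu F(\vect y)$ for all sets $S$.
\end{itemize}
Then a deterministic online algorithm achieves $K=\frac2\eta\ln(1+k\sigma)$.
\end{restatable}

For $f(S)=|S|$ and $\eta=1$ we can take $v_e=1$ and $\sigma=\rho$, which gives the formula of \cite{TD21} with columns in place of rows. Section~\ref{sec:app} applies the theorem to linear and submodular objectives, and Section~\ref{sec:need} explains why the changes are needed. The proof of Theorem~\ref{thm:main} does not depend on this material.

\subsection{Related work}

The simplest earlier treatment of packing with predictions that we know is due to Grigorescu, Lin and Song \cite{GLS24,GLS25}. They mix the prediction with the output of a competitive algorithm given as a black box. Their result assumes a concave objective and allows some violation of the constraints, so it does not yield a guarantee under local smoothness. We share their idea of treating the prediction separately from a prediction-free solution. The factor $1/(1+\eta)$, and the rule of following the prediction until it becomes infeasible, come from \cite{TD21}. We are not aware of an earlier correction of that paper.

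Lemma~\ref{lem:scale} is a one-step version of the analysis of continuous greedy \cite{CCPV11}. Sequences of rapidly increasing values are a standard source of lower bounds for a single resource, for example in online booking \cite{BQ09}. Optimal trade-offs between consistency and robustness for a single resource, with other kinds of advice, appear in \cite{SLHWT21,BKK22}.

Theorem~\ref{thm:log} uses the exponential prices of Buchbinder and Naor \cite{BN09}. Our update is an integrated form of the one in the proof of \cite[Lemma~1]{TD21}, with a different additive term. Sadeghi, Eghbali and Fazel \cite{SEF19} proved bounds for continuous submodular objectives, without predictions, that are logarithmic in the range of value-to-weight ratios. Condition (iii) follows the smoothness conditions of Thang \cite{Tha20} in which each marginal value is taken at its own point.

\section{A Sharp Guarantee for Packing Problems}\label{sec:main}

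\paragraph{Algorithm.}
Fix $K\ge\max\{1,(d-1)/\eta\}$. Say that $e$ is \emph{followed} if $x^\pred_e=1$ and the prediction restricted to $1,\dots,e$ is feasible. Let $\vect p$ be the indicator vector of the followed elements. It is always feasible, and it equals $\vect x^\pred$ when the latter is feasible. In particular $F(\vect p)\ge\mathcal P(I)$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\FOR{each arriving element $e$}
\STATE $u_e\gets1/\max\{1,b_{1,e},\dots,b_{m,e}\}$
\STATE $x_e\gets\max\{p_e,\,u_e/K\}/(1+\eta)$
\ENDFOR
\end{algorithmic}
\caption{A fixed share for every element.}
\label{alg:share}
\end{algorithm}

\begin{lemma}\label{lem:feasible}
The output of Algorithm~\ref{alg:share} is feasible.
\end{lemma}
\begin{proof}
Fix a resource $i$ and consider the sum $(1+\eta)\sum_eb_{i,e}x_e$. The followed elements contribute at most $1$ together, and any other element contributes $b_{i,e}u_e/K\le1/K$. So the sum is at most $1+(d-1)/K$ if a followed element uses $i$, and at most $d/K\le1+(d-1)/K$ otherwise. Finally, $(d-1)/K\le\eta$.
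\end{proof}

\begin{lemma}\label{lem:scale}
If $F$ is $(\lambda,\mu)$-locally-smooth, then $(K+\mu)F(\vect u/K)\ge\lambda F(\vect u)$.
\end{lemma}
\begin{proof}
By the mean value theorem, there is a point $\vect z$ on the segment from $\vect0$ to $\vect u/K$ such that
\[
K\bigl(F(\vect u/K)-F(\vect 0)\bigr)=\sum_eu_e\nabla_eF(\vect z)\ \ge\ \lambda F(\vect u)-\mu F(\vect z).
\]
The inequality is the expectation of \eqref{eq:smooth} over $S\sim\vect u$. Now use $F(\vect0)\ge0$ and $F(\vect z)\le F(\vect u/K)$.
\end{proof}

\Main*
\begin{proof}
For part (a) we use Algorithm~\ref{alg:share}, which is feasible by Lemma~\ref{lem:feasible}.

\smallskip\noindent\textbf{Robustness.}
Every feasible vector is at most $\vect u$ in each coordinate, so $F(\vect u)\ge\mathcal O(I)$. Since $(1+\eta)\vect x\ge\vect u/K$, monotonicity and Lemma~\ref{lem:scale} give
\[
F(\vect x)\ \ge\ r(\eta)F(\vect u/K)\ \ge\ r(\eta)\,\frac{\lambda}{K+\mu}\,\mathcal O(I).
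\]

\noindent\textbf{Consistency.}
Since $(1+\eta)\vect x\ge\vect p$, we have $F(\vect x)\ge r(\eta)F(\vect p)\ge r(\eta)\mathcal P(I)$. This proves (a).

\smallskip\noindent\textbf{Optimality.}
The assumption of (b) implies $d\ge2$. For $M\ge1$ let $F(\vect x)=\sum_{e=1}^dM^ex_e$, so that $r(\eta)=1/(1+\eta)$. The prediction selects element $1$ only. For $1\le j\le d$, the instance $I_j$ has the constraints
\[
\sum_{e=1}^dx_e\le1,\qquad x_1+x_2/\rho\le1,\qquad M^d\sum_{e>j}x_e\le1 .
\]
The second constraint is redundant and serves to make the divergence exactly $\rho$. The row sparsity is $d$, and we have $\mathcal P(I_j)=M$ and $\mathcal O(I_j)\ge M^j$.

Consider a $C$-consistent and $R$-robust algorithm, and let $a_j$ be the expectation of $x_j$ on $I_d$. Then $\sum_ja_j\le1$. The first $j$ arrivals of $I_j$ and $I_d$ are identical, so $x_j$ also has expectation $a_j$ on $I_j$. In $I_j$, the elements before $j$ contribute at most $M^{j-1}$ and those after $j$ at most $1$. Hence $\mathcal A(I_j)\le M^j(a_j+2/M)$. Consistency on $I_1$ gives $C\le a_1+2/M$, and robustness on $I_j$ gives $R\le a_j+2/M$ for $j=2,\dots,d$. Adding these,
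\begin{equation}\label{eq:tradeoff}
C+(d-1)R\ \le\ 1+2d/M .
\end{equation}
For $C=1/(1+\eta)$ and $R=C/(K+\mu)$, the left side exceeds $1$ because $K+\mu<(d-1)/\eta$. A sufficiently large $M$ therefore proves (b).
\end{proof}

\section{A Logarithmic Guarantee}\label{sec:log}

\paragraph{Algorithm.}
Assume the hypotheses of Theorem~\ref{thm:log}, and put $A=\ln(1+k\sigma)/\eta$. Thus $K=2A$ and $A\ge\ln3>1$. We keep the vector $\vect p$ and replace $\vect u/K$ by a vector $\vect y$ that is bought at rising prices. Each resource $i$ has a price $\alpha_i$, initially $0$. When $e$ uses $i$, set $c_{i,e}=v_e/(k\,b_{i,e})$. While $e$ is processed, the index $i$ ranges over the resources used by $e$. By (i), $\sum_ib_{i,e}c_{i,e}\le v_e$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\FOR{each arriving element $e$}
\STATE $g_e\gets\nabla_eF(\vect y^{<e})$
\STATE Define $\alpha_i(t)=(\alpha_i+c_{i,e})\exp(Ab_{i,e}t)-c_{i,e}$.
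\STATE Let $y_e$ be the least $t\in[0,1]$ with $\sum_ib_{i,e}\alpha_i(t)\ge g_e$, or $1$ if there is none.
\STATE $\alpha_i\gets\alpha_i(y_e)$ for each $i$ used by $e$
\STATE $x_e\gets\max\{p_e,y_e\}/(1+\eta)$
\ENDFOR
\end{algorithmic}
\caption{Exponential prices.}
\label{alg:price}
\end{algorithm}

Let $\pi_e=\sum_ib_{i,e}\alpha_i$, evaluated just after $e$ is processed. By continuity,
\begin{equation}\label{eq:stop}
y_e>0\ \Rightarrow\ \pi_e\le g_e,\qquad\qquad y_e<1\ \Rightarrow\ \pi_e\ge g_e .
\end{equation}

\begin{lemma}\label{lem:load}
For every resource $i$ we have $\sum_eb_{i,e}y_e\le\eta$. Consequently, $\vect x$ is feasible.
\end{lemma}
\begin{proof}
Let $L=\sum_eb_{i,e}y_e$ and assume $L>0$. Let $c>0$ be the least $c_{i,e}$ over the elements that use $i$. Because $c_{i,e}\ge c$, processing $e$ multiplies $\alpha_i+c$ by at least $\exp(Ab_{i,e}y_e)$. So the final price satisfies $\alpha_i+c\ge c\exp(AL)$. For the last $e$ with $b_{i,e}y_e>0$, \eqref{eq:stop} and (ii) give $\alpha_i\le g_e/b_{i,e}\le k\sigma c$. Hence $\exp(AL)\le1+k\sigma$, that is, $L\le\eta$. The second claim follows since $\vect p$ is feasible and $(1+\eta)\vect x\le\vect p+\vect y$.
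\end{proof}

\Logarithmic*
\begin{proof}
We use Algorithm~\ref{alg:price}, which is feasible by Lemma~\ref{lem:load}.

\smallskip\noindent\textbf{Robustness.}
Let $\Delta_e$ be the total increase of the prices caused by $e$. In terms of the prices just after this increase,
\[
\Delta_e=\sum_i(\alpha_i+c_{i,e})\bigl(1-\exp(-Ab_{i,e}y_e)\bigr)\ \le\ Ay_e(\pi_e+v_e).
\]
Put $s_e=\max\{0,g_e-\pi_e\}$, which equals $y_e(g_e-\pi_e)$ by \eqref{eq:stop}. As $A\ge1$, we get $s_e+\Delta_e\le As_e+\Delta_e\le Ay_e(g_e+v_e)$.

Let $\vect x^*$ be optimal. Prices never decrease and $\vect x^*$ is feasible, so $\sum_e\pi_ex^*_e$ is at most the sum of the final prices, which is $\sum_e\Delta_e$. Taking the expectation of (iii) over $S\sim\vect x^*$ and using $g_e\le s_e+\pi_e$, we obtain
\[
\lambda F(\vect x^*)-\mu F(\vect y)\ \le\ \sum_eg_ex^*_e\ \le\ \sum_e(s_e+\Delta_e)\ \le\ A\sum_e(g_e+v_e)y_e\ \le\ 2A\,F(\vect y).
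\]
The last step uses (ii) and the identity $\sum_eg_ey_e=F(\vect y)-F(\vect0)$, which holds because $F$ is affine in each coordinate. Therefore $F(\vect x)\ge r(\eta)F(\vect y)\ge r(\eta)\frac{\lambda}{K+\mu}\mathcal O(I)$.

\smallskip\noindent\textbf{Consistency.}
As before, $(1+\eta)\vect x\ge\vect p$ gives $F(\vect x)\ge r(\eta)\mathcal P(I)$.
\end{proof}

\subsection{Applications}\label{sec:app}

Let $w_e=f(\{e\})-f(\emptyset)$. In both classes below, an element with $w_e=0$ has no effect on $F$ and is discarded on arrival. Let $\rho_w$ be a known upper bound on the divergence of the matrix $(b_{i,e}/w_e)$ of the remaining elements.

\subsubsection{Linear functions}

Let $F(\vect x)=\sum_ew_ex_e$. Then $r(\eta)=1/(1+\eta)$, both \eqref{eq:smooth} and (iii) hold with $(\lambda,\mu)=(1,0)$, and (ii) holds with $v_e=w_e$ and $\sigma=\rho_w$. For $d\ge2$, the better of our two algorithms is $\frac1{1+\eta}$-consistent and has robustness
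\[
\frac{\eta}{1+\eta}\cdot\frac1{\min\{d-1,\ 2\ln(1+k\rho_w)\}} .
\]

\subsubsection{Submodular functions}

Let $f$ be monotone and submodular. Then $\nabla_eF(\vect y)=\mathbb E_{T\sim\vect y}[f(T\cup\{e\})-f(T\setminus\{e\})]$ is non-increasing in $\vect y$ and at most $w_e$. In particular $F$ is concave along rays from the origin, so $r(\eta)\ge1/(1+\eta)$. As in \cite[Lemma~4]{TD21}, monotonicity and submodularity give
\[
\sum_{e\in S}\nabla_eF(\vect y^{<e})\ \ge\ \sum_{e\in S}\nabla_eF(\vect y)\ \ge\ \mathbb E_{T\sim\vect y}[f(T\cup S)-f(T)]\ \ge\ f(S)-F(\vect y).
\]
So \eqref{eq:smooth} and (iii) hold with $\lambda=\mu=1$. At most $md$ elements use a resource. Set $v_e=w_e/(md)$ for these elements and $v_e=0$ for the others. Since $F(\vect y)\ge w_ey_e$ for each $e$, condition (ii) holds with $\sigma=md\rho_w$. For $d\ge2$ we obtain consistency $\frac1{1+\eta}$ and robustness
\[
\frac{\eta}{1+\eta}\cdot\frac1{\eta+\min\{d-1,\ 2\ln(1+kmd\rho_w)\}} .
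\]

\subsection{Necessity of the changes}\label{sec:need}

Theorem~\ref{thm:log} departs from the statement of \cite{TD21} in four ways. Each corresponds to a gap in the proof given there, and none can be undone, even at the cost of a constant factor.

\paragraph{The divergence must involve the objective.}
The invariant of \cite[Lemma~1]{TD21} contains the factor $\nabla_eF$, which can jump when a new element arrives. The instances of Theorem~\ref{thm:main}(b) allow $k=3$ and $\rho=1$, yet they force $K\ge(d-1)/\eta$ for every $d$. So $\sigma$ cannot be replaced by $\rho$.

\paragraph{The factor $1/\eta$ belongs outside the logarithm.}
The algorithm of \cite{TD21} tests dual constraints with coefficients as large as $b_{i,e}/\eta$, whereas \cite[Lemma~3]{TD21} needs them with $b_{i,e}$. Take $d=2$, $\rho=1$ and $M=1/\eta$ in \eqref{eq:tradeoff}. These instances allow $k=3$ and $\sigma=1/\eta$, and consistency $1/(1+\eta)$ forces $R\le5\eta$.

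\paragraph{Sparsity must be counted in columns.}
The bound on the growth of the dual in \cite{TD21} uses $\sum_{i:\,b_{i,e}>0}1/d\le1$, which is a statement about a column. A standard halving adversary (compare \cite{ANR95}) shows that rows do not suffice. Let $f(S)=|S|$ and start with a block of $2^d$ resources. In each of $d$ rounds, split the current block into halves and release one element for each half, with requirement $1$ on every resource of that half. Then keep a uniformly random half as the next block. The row sparsity is $d$, and $\sigma=\rho=1$.

The $d$ elements of the discarded halves use disjoint resources, so the optimum is at least $d$. The elements of the kept halves share a resource, so they receive at most $1$ in total. In expectation they receive half of what the algorithm allocates. Hence $R\le2/d$.

\paragraph{Smoothness must hold along the arrival order.}
The two dual constraints in \cite[Lemma~3]{TD21} evaluate $\nabla_eF$ at different times: at the arrival of $e$, and at the end. To see that \eqref{eq:smooth} cannot replace (iii), we adapt a function of Elenberg, Dimakis, Feldman and Karbasi \cite{EDFK17}. Take disjoint sets $U_1,\dots,U_q,V_1,\dots,V_q$ of size $q$, and let
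\[
f(S)=\frac{|S|}{q}+\sum_{j=1}^qh_j(S),\qquad h_j(S)=\min\{2|S\cap U_j|+1,\ 2|S\cap V_j|\}.
\]
Given a set $T$, let $W\in\{U_j,V_j\}$ be the side attaining the minimum in $h_j(T)$. By parity, adding an element of $W\setminus T$ to $T$ raises $h_j$ by at least $1$. Also $h_j(S)-h_j(T)\le2|(S\cap W)\setminus T|$. Summing over $j$ and adding the linear term gives \eqref{eq:smooth} with $\lambda=\mu=1/2$ at the vertices of the cube, and hence everywhere by multilinearity.

First release all the sets $U_j$, each element requiring $1/q$ of resource $1$. Some $U_j$ receives expected total at most $1$. Then release all the sets $V_l$. The elements of $V_j$ use no resource, and the others require $1$ unit of resource $2$. Conditions (i) and (ii) hold with $k=2$, $v_e=1/q$ and $\sigma=2q+1$. In expectation, the algorithm earns at most $3$ from the linear term, at most $3$ from $h_j$, and at most $2$ from the other $h_l$ together. The set $U_j\cup V_j$ is feasible and has value at least $2q$. Hence $R\le4/q$, although $\ln(1+k\sigma)=O(\log q)$.

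\section{Conclusion}

Under local smoothness and row sparsity $d\ge2$, giving each element a fixed share attains the best general value $K=(d-1)/\eta$, and the divergence of the constraints plays no role. A logarithmic value becomes possible when columns are sparse, values per unit of resource have bounded range, and smoothness holds along the arrival order. Our matching lower bound has $(\lambda,\mu)=(1,0)$. We leave open the exact trade-off for other fixed smoothness parameters.

\end{document}
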